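# Online Markov Decision Processes and Linear Control with Per-Step Constraints: A Classification of Dynamic Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—For online Markov decision processes (MDPs) satisfying a recurrence assumption, Li and Li showed that the optimal dynamic regret is proportional to the total variation $V$ of the rewards. We determine what replaces this law when linear constraints, such as capacity or ramping limits, must hold at every step. The answer covers every constrained MDP, and every linear system with polytopic constraints and linear rewards, that starts from a strictly feasible steady state. Over $T$ steps, the minimax dynamic regret has exactly one of the orders $V$, $V(1+\log(T/V))$, or $V^{k/(k+1)}T^{1/(k+1)}$ with $k=1,2,\dots$. Two algebraic tests on the edges of the steady-state polytope decide which order applies. Every order occurs in a uniformly mixing MDP with a single constraint. One algorithm, Follow the Reachable Leader (FRL), attains the optimal order on every system without being told what that order is.**

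## I. Introduction

A decision maker controls a known system for $T$ steps and sees each reward function $r_t$ only after acting. The *dynamic regret* is the shortfall against the best nonstationary policy in hindsight. For unichain MDPs with a common recurrent state, Li and Li [1] proved that its minimax order is the total variation $V=\sum_t\|r_t-r_{t-1}\|$. Their algorithm, Follow the Weighted Leader (FWL), plays the stationary policy that is optimal for the recent rewards.

The applications behind this model, such as server scheduling and inventory control, usually impose limits at every step. An immediate switch to the new optimal policy may then be infeasible, even if the old and new policies are both feasible in steady state. How much regret is caused by the dynamics and constraints, and which of their features is responsible? The lower bound in [1] does not involve the dynamics, so it leaves this question open.

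We show that the minimax dynamic regret is of order $V\tau$, where

$$
\tau=\begin{cases}
(T/V)^{1/(k+1)} & \text{if the system has finite index } k,\\
1+\log(T/V) & \text{if the index is infinite and some edge is blocked},\\
1 & \text{otherwise.}
\end{cases}\tag{1}
$$

The index and blocked edges are defined in Section II-D. Informally, index $k$ means that moving between two adjacent steady states, while keeping their common constraints tight, is obstructed by $k$ integrators. A blocked edge is one along which motion can only start exponentially slowly.

The upper and lower bounds match up to system-dependent constants for all $1\le V\le T$. Thus the linear law of [1] is the lowest level of an infinite hierarchy, and no other rate is possible. Fast mixing does not prevent any level from occurring.

### A. Related works

Online MDPs were first studied under static regret [2]. Dynamic regret bounds since [1] cover changing comparator policies [3], unknown drifting models [4], and forecasts [5]. These works have no per-step constraints. The weakly coupled MDPs of [6] have long-term constraints and a stationary benchmark.

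For unconstrained linear systems with strongly convex costs, [7] proves upper and lower bounds that are linear in a path length. With polytopic constraints, [8] competes with fixed linear policies. The closest upper bound is due to Nonhoff and Müller [9], who obtain dynamic regret linear in a path length. They assume smooth, strongly convex tracking costs, target states bounded away from the boundary, and finite-time reachability between all feasible states. They list economic costs as a future direction. We treat linear economic rewards, whose optimal steady states lie on the boundary, and we assume no such reachability. We know of no earlier classification like (1).

Several ingredients are borrowed. Comparing the benchmark with gains and biases comes from [1]. Rotated costs [10] and optimized terminal steady states [11], [12] come from economic model predictive control, and buffer zones appear in [8]. Blocks of random rewards are a standard lower-bound device [13], and the mechanism at $k=1$ is the rent-or-buy dilemma. Spectral obstructions to one-sided control are classical [14]. Lemma 7 is a one-variable local-to-global positivity principle of the kind developed in [15]; we prove the version we need.

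### B. Notations

Rewards and multipliers are row vectors, $\|\cdot\|$ is the Euclidean norm, and $(\Delta\theta)_t=\theta_{t+1}-\theta_t$. The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on the system and may change from line to line.

## II. Problem formulation

A system consists of matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, with $m\ge1$, and a compact polytope $Z\subset\mathbb R^{n+m}$. At each step $t=1,\dots,T$:

1) the decision maker uses $r_1,\dots,r_{t-1}$ to choose $u_t$ with $z_t=(x_t,u_t)\in Z$;
2) it earns $r_tz_t$ and observes $r_t$;
3) the state becomes $x_{t+1}=Ax_t+Bu_t$.

An online algorithm must remain feasible through step $T$. For $z=(x,u)$, write $Ez=x$ and $Fz=Ax+Bu$, and let $D=F-E$. A *trajectory* is any sequence satisfying $Ez_{t+1}=Fz_t$, whether or not it lies in $Z$.

### A. Performance metric: dynamic regret

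Let $J_T(\mathcal A)$ be the total reward of an algorithm $\mathcal A$. Let $J_T^*$ be the largest total reward of a trajectory in $Z$ with initial state $x_1$. The minimax dynamic regret is

$$R_T(V)=\inf_{\mathcal A}\ \sup_{r_1,\dots,r_T}\ \big[J_T^*-J_T(\mathcal A)\big].$$

The supremum is over *admissible* sequences: those with $\|r_t\|\le1$ and $\sum_{t=1}^{T+1}\|r_t-r_{t-1}\|\le V$, where $r_0=r_{T+1}=0$. Throughout, $1\le V\le T$ and $\epsilon=V/T$.

Averaging a randomized algorithm over its coins preserves feasibility and expected reward. It therefore suffices to consider deterministic algorithms.

### B. Assumption

**Assumption 1.** *The system starts from a steady state in the interior of $Z$. After a translation, $x_1=0$ and $0\in\operatorname{int}Z$.*

We may then write

$$Z=\{z:s_i(z)\ge0\ \text{ for all } i\in I\},\qquad s_i(z)=1-a_iz,$$

with $I$ finite. Note that $(1+\epsilon)Z=\{z:s_i(z)\ge-\epsilon\text{ for all }i\}$. The state never leaves the reachable subspace of $(A,B)$. We restrict to that subspace, so $(A,B)$ is controllable without loss of generality.

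**Constrained MDPs are a special case.** Consider a finite MDP in which some state has at least two actions. Under any policy, the state-action distributions satisfy

$$\sum_{\mathsf a}\mu_{t+1}(\mathsf s',\mathsf a)=\sum_{\mathsf s,\mathsf a}\mu_t(\mathsf s,\mathsf a)P(\mathsf s'\mid\mathsf s,\mathsf a).$$

Conversely, any such sequence is generated by the policies $\pi_t(\mathsf a\mid\mathsf s)\propto\mu_t(\mathsf s,\mathsf a)$. Per-step constraints are linear inequalities on $\mu_t$, imposed on both the algorithm and the benchmark. They express chance constraints, or capacity limits on a large population of identical units.

Suppose the initial law is the state marginal of a stationary distribution $\mu^\circ>0$ that satisfies these inequalities strictly. Let $x_t$ be the state marginal of $\mu_t-\mu^\circ$, viewed in the space of zero-sum vectors. Let $u_t$ list the entries of $\mu_t-\mu^\circ$ for all but one action per state. This gives a system satisfying Assumption 1. Expected MDP rewards are exactly the affine functions of $z_t$. Additive constants cancel in the regret, and the change of norm affects $R_T(V)$ only by a constant factor.

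### C. Preliminaries: gain, bias and gap

The feasible steady states form the polytope $Q=Z\cap\ker D$, which has dimension at least one. The *gain* $g(r)=\max_{q\in Q}rq$ is Lipschitz in $r$. By linear programming duality, there is a pair $(\lambda,h)$ with

$$\lambda\ge0,\qquad \sum_i\lambda_ia_i=r+hD,\qquad\sum_i\lambda_i=g(r).\tag{2}$$

The vector $h$ plays the role of the bias. It need not be unique, so we select it lazily. Set $(\lambda_0,h_0)=0$, and let $(\lambda_t,h_t)$ be the solution of (2) for $r_t$ that is nearest to $(\lambda_{t-1},h_{t-1})$.

Hoffman's theorem [16] says that the distance from a point to a nonempty polyhedron is at most a constant times the point's constraint violation. The constant depends only on the constraint matrix. Hence

$$\|(\lambda_t,h_t)-(\lambda_{t-1},h_{t-1})\|\le C\|r_t-r_{t-1}\|.\tag{3}$$

Define the *gap*

$$\Gamma_t(z)=\sum_i\lambda_{t,i}s_i(z)=g(r_t)-r_tz-h_tDz.\tag{4}$$

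Then $\sum_i\lambda_{t,i}\le C$, $\ 0\le\Gamma_t\le C$ on $Z$, and $\min_Q\Gamma_t=0$.

### D. The index and blocked edges

An *edge* is an ordered pair $e=(v,v')$ of adjacent vertices of $Q$. Put $d=v'-v$. Let $I_e$ be the set of constraints tight at both ends. Let $I'_e$ be the nonempty set of constraints tight at $v$ but not at $v'$. Define

$$\mathcal L_e=\{y:a_iy=0\text{ for all }i\in I_e\}.$$

Since $e$ is an edge, $\mathcal L_e\cap\ker D=\mathbb Rd$.

**Definition 1.** *The index $k(e)$ is the least $k\ge1$ for which $\mathcal L_e$ contains no trajectory of the form $t^kd+(\text{a polynomial in } t \text{ of degree}<k)$. It is $\infty$ if there is no such $k$. The index of the system is $\min_ek(e)$.*

A *loop* of $e$ is a trajectory $(p_t)_{t\in\mathbb Z}$ in $\mathcal L_e$ that vanishes for $t<0$ and for all large $t$. We identify it with the polynomial $p(\zeta)=\sum_tp_t\zeta^t$.

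**Definition 2.** *The edge $e$ is blocked if there are $\zeta_0\in(0,1)$ and weights $w_i\ge0$, $i\in I'_e$, not all zero, such that $\sum_iw_ia_ip(\zeta_0)=0$ for every loop $p$.*

In control terms, a blocked edge has a nonnegative combination of slacks with a real unstable zero at $1/\zeta_0$. These definitions complete the specification of $\tau$ in (1). In every case, $1\le\tau\le1/\epsilon\le T$.

## III. Online Algorithm: Follow the Reachable Leader

### A. Why following the leader is not enough

FWL moves directly to an optimal stationary policy. Under constraints, the transient after such a move can be infeasible, as it is in the examples of Section V. The move must be planned, and its duration matters. A fast move may require expensive actions, while a slow move relies on outdated rewards.

### B. Our algorithm: FRL

FRL plans a path to a steady state that it can reach in $L$ steps. It accepts the plan if the improvement in the gap pays for the path, up to a tolerance. Otherwise it doubles $L$.

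**Algorithm 1: Follow the Reachable Leader**

1. **Inputs:** $A$, $B$, $Z$ and $\epsilon=V/T$. Initialize $t=1$, $q=0$, $L=1$.
2. With $\Gamma=\Gamma_{t-1}$, solve the linear program
$$\min\ \sum_{j=1}^L\Gamma(y_j)+L\,\Gamma(q')$$
over $y_1,\dots,y_L\in(1+\epsilon)Z$ and $q'\in Q$ such that $q,y_1,\dots,y_L,q'$ is a trajectory.
3. If the optimal value exceeds $L\,\Gamma(q)+\epsilon L^2$, double $L$ and return to Line 2.
4. Play the block $y_1/(1+\epsilon),\dots,y_L/(1+\epsilon)$, stopping after step $T$. Set $q\leftarrow q'$ and $t\leftarrow t+L$, and return to Line 2.

Staying at $q$ is always feasible for the linear program. The played blocks join into a trajectory in $Z$ with $x_1=0$. FRL never enumerates edges or evaluates Definitions 1 and 2.

## IV. Regret Analysis

### A. Regret Upper Bound

**Theorem 1.** *Under Assumption 1, for every admissible reward sequence,*
$$J_T^*-J_T(\mathrm{FRL})\le CV\tau.$$

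We comment on the bound before proving it.

1) **Meaning of $\tau$.** The blocks of FRL have length $O(\tau)$, so $\tau$ is a reaction time. Each unit of variation costs regret proportional to it.

2) **The value of inertia.** The variation bound for FWL in [1] is smallest with no smoothing. Under constraints, the reaction time that attains the optimal rate can grow with $T/V$.

3) **Unknown variation.** Doubling removes the need to know $V$, at a constant-factor cost (Appendix F).

### B. Fundamental Lower Bound

**Theorem 2.** *For every system satisfying Assumption 1 and every online algorithm $\mathcal A$, some admissible reward sequence gives*
$$J_T^*-J_T(\mathcal A)\ge cV\tau.$$

**Corollary 1 (Classification).** *Under Assumption 1, uniformly over $1\le V\le T$,*

$$
R_T(V)=\begin{cases}
\Theta\big(V^{k/(k+1)}T^{1/(k+1)}\big)&\text{if the index is }k<\infty,\\
\Theta\big(V(1+\log(T/V))\big)&\text{if the index is infinite and some edge is blocked},\\
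\Theta(V)&\text{otherwise.}
\end{cases}
$$

### C. Proof of Theorem 1

We reduce regret to a sum of gaps, construct cheap moves along edges, and use these moves to bound the block length. We then sum over the blocks.

**Step 1: Reduce regret to gaps.**

**Lemma 1.** *Every trajectory in $Z$ with $x_1=0$ has regret at most $\sum_t\Gamma_t(z_t)+CV$.*

*Proof.* By (4), its reward is
$$\sum_tg(r_t)-\sum_t\Gamma_t(z_t)-\sum_th_t(x_{t+1}-x_t).$$
The last sum equals $h_Tx_{T+1}-\sum_t(h_t-h_{t-1})x_t$, which is $O(V)$ in absolute value by (3). Apply the same identity to the optimal trajectory, and use $\Gamma_t\ge0$. □

**Step 2: Move along an edge.** There is $\gamma>0$ such that, for every edge and every $\theta\in[0,1/2]$,

$$s_i(v+\theta d)\ge\gamma\theta\quad(i\in I'_e),\qquad s_i(v+\theta d)\ge\gamma\quad(i\notin I_e\cup I'_e).\tag{5}$$

The next two lemmas are proved in Appendices A and C.

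**Lemma 2.** *Fix an edge $e$.*

*(a) For each finite $l$ with $1\le l\le k(e)$, there are $d_0=d$, vectors $d_1,\dots,d_{l-1}\in\mathcal L_e$, and vectors $b_1,\dots,b_n$ such that*

$$Y_t[\theta]=\sum_{j=0}^{l-1}(\Delta^j\theta)_t\,d_j+\sum_{j=1}^n(\Delta^l\theta)_{t-j}\,b_j\tag{6}$$

*is a trajectory for every real sequence $\theta$. For $l=1$, this holds with any $d_0\in\ker D$.*

*(b) If $k(e)>n$, then $k(e)=\infty$, and one can choose $l$ and the $d_j$ so that all $b_j=0$.*

*(c) For the choice in (b), there is $\eta>0$ with the following property. If $0<\theta_t\le1/2$ and $|\log(\theta_{t+1}/\theta_t)|\le\eta$ for all $t$, then $y=v+Y[\theta]$ lies in $Z$. Moreover, $s_i(y_t)=0$ for $i\in I_e$, and $c\theta_t\le s_i(y_t)\le C\theta_t$ for $i\in I'_e$.*

**Lemma 3.** *There are a system constant $\alpha\in(0,1/2]$ and an integer $N\le C\tau$ with the following property. For every edge, some trajectory $y$ in $(1+\epsilon)Z$ equals $v$ for $t\le0$, equals $v+\alpha d$ for $t>N$, and satisfies*
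$$\sum_t|s_i(y_t)|\le C\epsilon\tau^2\qquad(i\in I_e).$$

**Step 3: Bound the block length.**

**Lemma 4.** *There is a system constant $C_0\ge1$ such that FRL accepts its plan whenever $L\ge C_0\tau$.*

*Proof.* Let $v^*$ be a vertex of $Q$ with $\Gamma(v^*)=0$, and let $v$ be a vertex with $\Gamma(v)>0$. The vector $v^*-v$ is a nonnegative combination of the edge directions at $v$. There are finitely many pairs of vertices, so the coefficients can be chosen with sum at most $C$. Hence some edge $e=(v,v')$ satisfies $\Gamma(v')\le(1-c)\Gamma(v)$.

Follow the trajectory of Lemma 3 for this edge. For $i\notin I_e$, the number $s_i(v)+s_i(v')$ is positive, so $s_i(y_t)\le C(s_i(v)+s_i(v'))$. By (4),

$$\sum_{t=1}^N\Gamma(y_t)\le C\epsilon\tau^2+C\tau\,\Gamma(v).$$

The endpoint has gap at most $(1-\alpha c)\Gamma(v)$. If $\Gamma(v)=0$, staying at $v$ satisfies the same two bounds.

Write $q$ as a convex combination of vertices, and take the same combination of their trajectories. Both bounds then hold with $q$ in place of $v$. Repeat this a constant number of times to reach $q'\in Q$ with $\Gamma(q')\le\Gamma(q)/4$, and stay at $q'$ for the remaining steps. For large $C_0$, this plan fits into $L$ steps, and its objective is at most

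$$C\epsilon\tau^2+C\tau\,\Gamma(q)+2L\,\Gamma(q)/4\le\epsilon L^2+L\,\Gamma(q).\qquad\square$$

**Step 4: Sum over the blocks.** By Lemma 4, every block has length at most $\bar L=2C_0\tau$. Let block $b$ have length $L_b$, initial steady state $q_b$, and gap function $\Gamma^b$. Its accepted plan $y^b$ satisfies

$$\sum_j\Gamma^b(y^b_j)\le L_b\big[\Gamma^b(q_b)-\Gamma^b(q_{b+1})\big]+\epsilon L_b^2.$$

Blocks of equal length are consecutive. Over such a run, the bracketed terms telescope up to the changes in $\Gamma^b$. By (3), their sum is at most $C+CV=O(V)$. The distinct lengths are powers of two and sum to at most $2\bar L$. Therefore

$$\sum_b\sum_j\Gamma^b(y^b_j)\le C\bar LV+\epsilon\bar L(T+\bar L)\le CV\tau.$$

It remains to pass from planned gaps to actual gaps. Dropping the unplayed part of the last block adds at most $C\epsilon\bar L$, because $\Gamma^b\ge-C\epsilon$ on $(1+\epsilon)Z$. Dividing the plans by $1+\epsilon$ adds at most $C\epsilon T=CV$. Replacing $\Gamma^b$ by the current $\Gamma_t$ adds at most $C\bar LV$, because each reward change affects at most $\bar L$ terms. Lemma 1 completes the proof. □

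### D. Proof of Theorem 2

We construct random reward sequences, independently of the algorithm, with large expected regret. We may use affine rewards. By rescaling, it suffices that their linear parts have norm at most $C$ and variation at most $CV$ in every realization.

**Step 1: The bound $cV$.** Let $\sigma_t$ be independent uniform signs for $1\le t\le\lfloor V\rfloor$, and zero otherwise. Let the reward at step $t$ be $\sigma_t$ times the first input coordinate. Every online algorithm earns zero in expectation.

Let $p_0$ have zero state and the first unit vector as input. By controllability, it extends to a trajectory $p_0,\dots,p_n$ with $Fp_n=0$. For a small constant $\beta>0$, the trajectory $z_t=\beta\sum_j\sigma_{t-j}p_j$ is feasible. Its expected reward is $\beta\lfloor V\rfloor$.

This proves the theorem whenever $\tau$ is bounded by a system constant. From now on, $\tau$ is sufficiently large.

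**Step 2: Rewards attached to an edge.** Fix an edge $e$ and put $\phi=\sum_{i\in I_e}s_i$. Divide time into blocks of length $\ell$. On a block with sign $\sigma$, use the reward

$$-\phi(z)+\delta\sigma f(z),\tag{7}$$

where $f$, $\ell$, $\delta$ and the law of the signs are chosen below.

For two trajectories $z^+,z^-$ on one block, define

$$\Phi^\pm=\sum_t\phi(z_t^\pm),\qquad S^\pm=\sum_tf(z_t^\pm).$$

We will take $z^\pm$ to be the algorithm's responses to $\sigma=\pm1$ after a fixed history. These responses share their initial state. Lemma 5 limits how far they can separate, and Lemma 6 lets the benchmark start anywhere. The proofs are in Appendices D and E.

**Lemma 5.** *The following bounds hold for all $\ell\ge1$ and all trajectories $z^\pm$ in $Z$ of length $\ell$ with a common initial state.*

*(a) If $k(e)=k<\infty$, then for a fixed linear function $f$ with $f(d)=1$,*
$$S^+-S^-\le C_1\ell^k(\Phi^++\Phi^-).$$

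*(b) If $e$ is blocked with weights $w$, and $f=\sum_{i\in I'_e}w_is_i$, then*
$$S^+\le C+\Lambda^\ell(S^-+\Phi^++\Phi^-).$$

*Here $C_1>0$ and $\Lambda>1$ are system constants.*

**Lemma 6.** *For every trajectory $(y_t)_{t\ge1}$ in $Z$, with any initial state, $J_T^*\ge\sum_{t\le T}r_ty_t-C$.*

**Step 3: Finite index $k$.** Choose $e$ with $k(e)=k$, and take $f$ from Lemma 5(a). Set $\ell=\lceil\tau\rceil$ and $\delta=1/(C_1\ell^k)$. Give the complete blocks independent uniform signs, and give any incomplete block sign zero. The variation is at most $C(1+\delta T/\ell)\le CV$.

Conditional on the past, the algorithm's expected reward on a complete block is

$$\tfrac12\big[\delta(S^+-S^-)-\Phi^+-\Phi^-\big]\le0.$$

Thus $\mathbb EJ_T(\mathcal A)\le0$.

The benchmark will move more slowly and exploit chance imbalances among the signs. Group the blocks $H$ at a time, for a large constant $H$, and put $N=H\ell$. Fix a nonzero smooth function $\chi:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$. Apply (6) with $l=k$ and $\theta_t=\chi(t/N)/4$. The resulting trajectory $Y$ is supported in $1<t<N$ and satisfies

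$$Y_t=\theta_td+O(1/N),\qquad|a_iY_t|\le C_2N^{-k}\ \ (i\in I_e),\qquad\sum_tf(Y_t)\ge cN.$$

Let $\bar v=(v+v')/2$. On the middle half of the edge, all slacks outside $I_e$ are bounded away from zero. So, for large $H$, both trajectories

$$\frac{\bar v\pm Y_t}{1+C_2N^{-k}}$$

lie in $Z$ and have $\phi\le CN^{-k}$. They begin and end at the same steady state. Use the better one on each complete group, and rest at that steady state afterwards.

Let $\beta_j$ be the sum of $f(Y_t)$ over the $j$th block of a group. Khintchine's inequality gives

$$\mathbb E\Big|\sum_{j=1}^H\sigma_j\beta_j\Big|\ge c\Big(\sum_j\beta_j^2\Big)^{1/2}\ge\frac{cN}{\sqrt H}.$$

The contribution of $\sigma f(\bar v)$ has mean zero. Since $T\ge\tau^2\ge N$ for large $\tau$, complete groups cover at least half of the horizon. By Lemma 6,

$$\mathbb EJ_T^*\ge T\ell^{-k}\big(cH^{-1/2}-CH^{-k}\big)-C,$$

with constants independent of $H$. Since $k\ge1$, we can fix $H$ so that the bracket is positive. Finally, $T\ell^{-k}\ge cV\tau$, and the additive constant is absorbed for large $\tau$.

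**Step 4: Infinite index and a blocked edge.** Choose a blocked edge and take $f$ from Lemma 5(b), so $f\ge0$ on $Z$. Set

$$\ell=\Big\lfloor\frac{\log(T/V)}{4\log\Lambda}\Big\rfloor,\qquad\delta=\tfrac12\Lambda^{-\ell},\qquad M=\lceil V/\delta\rceil.$$

Give each complete block sign $+1$ independently with probability $\delta$, until $M$ positive blocks have occurred. All other blocks have sign $-1$. The variation is at most $C(1+\delta M)\le CV$.

Let $X$ be the number of positive blocks. Since $\delta\ge\frac12(V/T)^{1/4}$, we have $\delta\lfloor T/\ell\rfloor\ge4M$ for large $T/V$. Chebyshev's inequality for the binomial distribution gives $\mathbb P(X=M)\ge1/2$. Hence $\delta\,\mathbb EX\ge V/2$.

On a block whose sign is still random, Lemma 5(b) gives

$$\delta^2S^+\le C\delta^2+\tfrac\delta2(S^-+\Phi^++\Phi^-).$$

Since $\delta\le1/2$, the algorithm's conditional expected reward satisfies

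$$\delta(\delta S^+-\Phi^+)-(1-\delta)(\delta S^-+\Phi^-)\le C\delta^2.$$

Each such block contributes $\delta$ to the conditional expectation of $X$. On every other block the reward is nonpositive. Therefore $\mathbb EJ_T(\mathcal A)\le C\delta\,\mathbb EX$.

The benchmark can ramp up before each positive block. Let $\mathcal P$ be the union of these blocks, and apply Lemma 2(c) with

$$\theta_t=\tfrac12\exp\big(-\eta\operatorname{dist}(t,\mathcal P)\big).$$

If $\mathcal P$ is empty, stay at $v$. This trajectory has $\phi=0$ and $c\theta_t\le f\le C\theta_t$. It earns at least $c\delta\ell X$ on $\mathcal P$. Elsewhere it loses at most $C\delta\sum_{t\notin\mathcal P}\theta_t\le C\delta X$. By Lemma 6,

$$\mathbb E\big[J_T^*-J_T(\mathcal A)\big]\ge(c\ell-C)\,\delta\,\mathbb EX-C.$$

For large $\tau$, this is at least $cV\tau$. □

## V. Examples

**Proposition 1.** *Every order in Corollary 1, including every finite $k\ge1$, occurs in an MDP with one per-step constraint in which every action leads to a fixed state with probability $1/2$.*

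These MDPs satisfy both assumptions of [1]. Without the constraint, their regret is $\Theta(V)$.

*Proof.* Fix $l\ge1$. The states are $0$, $*$, and $(j,b)$ for $1\le j\le l$ and $b\in\{0,1\}$. States $0$ and $*$ have actions $0$ and $1$, and all other states have one action. With probability $1/2$, the next state is $0$. Otherwise the chain advances along

$$0\to(1,b)\to\cdots\to(l,b)\to *\to *,$$

where $b$ is the action taken at $0$. Start from the stationary law of the uniform policy.

Let $\xi_t$ and $\omega_t$ be the probabilities of action $1$ at states $0$ and $*$, respectively, with $\xi_t=1/2$ for $t\le0$. The masses of these two states are constant, and $(j,1)$ has mass $2^{-j-1}\xi_{t-j}$. Thus, for any polynomial $\beta(\zeta)=\sum_{j\le l}\beta_j\zeta^j$,

$$\sum_{j=0}^l\beta_j\xi_{t-j}\le\omega_t\tag{8}$$

is one linear constraint on $\mu_t$. On the reachable subspace, $Z$ is the unit cube in the coordinates $(\xi_t,\dots,\xi_{t-l},\omega_t)$, cut by (8).

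If $\beta(1)\le0$, Assumption 1 holds and $Q$ is the unit square in $(\xi,\omega)$. If (8) is not tight along an entire edge, the coordinate that varies on that edge is unrestricted in $\mathcal L_e$. Such an edge has infinite index. We now choose $\beta$.

- **$\beta=(1-\zeta)^k$, with $l=k$.** Constraint (8) is tight exactly on the edge $\omega=0$. There, trajectories in $\mathcal L_e$ are the solutions of $\Delta^k\xi=0$. The index is $k$.
- **$\beta=1-2\zeta$.** Constraint (8) is tight only at $(0,0)$, so the index is infinite. On the edge from $(0,0)$ to $(1,0)$, its slack along a loop has generating function $-(1-2\zeta)\xi(\zeta)$. This vanishes at $\zeta_0=1/2$, so the edge is blocked.
- **$\beta=0$.** The constraint is redundant and the index is infinite. On each edge, a single pulse in the varying coordinate gives a loop with $-a_ip(\zeta)>0$ for all $i\in I'_e$ and $\zeta>0$. No edge is blocked. □

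The second choice says that activity can at most double per step unless extra capacity is bought.

The same rates arise in elementary control systems. A chain of $k$ integrators, with box state constraints and input $u^+-u^-$ for $u^\pm\in[0,1]$, has index $k$: on the edges where the inputs are fixed, the position has zero $k$th difference. A storage device with separately priced charging and discharging therefore has regret $\Theta(\sqrt{VT})$. A mass driven by two opposing thrusters has regret $\Theta(V^{2/3}T^{1/3})$. The system $x_{t+1}=2x_t+u_t$, with $|u_t|\le1$ and $|x_t|\le2$, has the logarithmic rate, because its index is infinite and every loop satisfies $u(1/2)=0$.

## VI. Conclusion

We determined the order of the minimax dynamic regret for constrained MDPs and linear systems that start from a strictly feasible steady state. The possible orders form a discrete infinite hierarchy, and one algorithm attains all of them.

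Our constants depend on the system, and we have not determined their sharp dependence on dimension or conditioning. Systems without a strictly feasible steady state, hard constraints under disturbances, and nonpolyhedral constraint sets remain open.

## Appendix

### A. Proof of Lemma 2

Call $d_0,\dots,d_{l-1}\in\mathcal L_e$ a *chain* of length $l$ if $d_0=d$ and $Dd_j=Ed_{j-1}$ for $j\ge1$. The dynamics can be written as $E\Delta y=Dy$. Expanding in the binomial basis shows that $\sum_{j<l}\binom{t}{l-1-j}d_j$, with $d_0=d$, is a trajectory in $\mathcal L_e$ exactly when the $d_j$ form a chain. Chains can be truncated, so a chain of length $l$ exists if and only if $l\le k(e)$.

(a) Take a chain of length $l$, and let $y_t$ be the first sum in (6). Telescoping gives

$$Ey_{t+1}-Fy_t=(\Delta^l\theta)_t\,Ed_{l-1}.$$

By controllability, there is a trajectory $b_1,\dots,b_n$ with $Eb_1=-Ed_{l-1}$ and $Fb_n=0$. The second sum in (6) then has the opposite residual. For $l=1$, only $Dd_0=0$ was used.

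(b) Take a chain $d_0,\dots,d_n$. The $n+1$ vectors $Ed_j$ are linearly dependent, so $Ed_\nu=\sum_{j<\nu}\beta_jEd_j$ for some $\nu\le n$. With $d_j=0$ for $j<0$, set

$$d'_i=d_i-\sum_{j=0}^{\nu-1}\beta_jd_{i-\nu+j}\qquad(0\le i\le\nu).$$

This is a chain with $Ed'_\nu=0$. Its residual vanishes, so we may take $b_j=0$. Appending zeros gives chains of every length.

(c) For $\eta\le1$ and $1\le j<l$, we have $|(\Delta^j\theta)_t|\le C\eta\theta_t$. Thus $Y_t[\theta]\in\mathcal L_e$ and $\|Y_t[\theta]-\theta_td\|\le C\eta\theta_t$. For small $\eta$, the claims follow from (5). □

### B. The structure of loops

Let $\Pi(\zeta)$ be the matrix obtained by stacking $E-\zeta F$ and the rows $a_i$, $i\in I_e$. The loops are exactly the polynomial solutions of $\Pi p=0$.

Write the Smith normal form as $\Pi=U\Sigma W$. Here $U$ and $W$ are polynomial matrices with polynomial inverses, and $\Sigma$ is a rectangular diagonal polynomial matrix. Form $\Sigma^+$ by transposing $\Sigma$ and inverting its nonzero entries. Put $\Psi=W^{-1}\Sigma^+U^{-1}$ and $K=W^{-1}(\mathrm{Id}-\Sigma^+\Sigma)W$. Then $\Psi$ is rational, $K$ is polynomial, and

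$$\Pi K=0,\qquad\mathrm{Id}=K+\Psi\Pi.\tag{9}$$

So the columns of $K$ are loops, and every loop satisfies $p=Kp$.

**Lemma 7.** *If $k(e)=\infty$ and $e$ is not blocked, there is a loop $p$ such that, for each $i\in I'_e$,*
$$-a_ip(\zeta)=\zeta^{\nu_i}P_i(\zeta),$$
*where $\nu_i\ge0$ is an integer and $P_i$ is a polynomial that is positive on $[0,1]$.*

*Proof.* Call a loop *positive at $\zeta$* if $-a_ip(\zeta)>0$ for all $i\in I'_e$. Let $G(\zeta)$ have rows $-a_iK(\zeta)$, $i\in I'_e$. We use Gordan's alternative, which holds over any ordered field: either $G\xi>0$ has a solution, or $wG=0$ has a nonzero solution $w\ge0$.

At any $\zeta_0\in(0,1)$, the second alternative would make $e$ blocked. Hence some loop $K\xi$ is positive at $\zeta_0$.

At $\zeta_0=1$, use Lemma 2(b) with $\theta$ a unit pulse at time $l$. Then $p=Y[\theta]$ is a loop with $p(1)=d$. It is positive at $1$, since $-a_id=s_i(v')>0$ for $i\in I'_e$.

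Near zero, apply the alternative over the field of rational functions, ordered by their sign for small $\zeta>0$. A solution $w(\zeta)$ of the second alternative, evaluated at a small $\zeta_0>0$, would again make $e$ blocked. So the first alternative holds. Multiplying its solution by the square of a common denominator gives a loop $p^0$ that is positive at all small $\zeta>0$.

Let $\nu_i$ be the order of vanishing of $a_ip^0$ at zero. Consider the loops $p$ for which all the functions $P_i[p]=-\zeta^{-\nu_i}a_ip$ are polynomials. They include $p^0$, and $\zeta^{\max_i\nu_i}p$ for every loop $p$. Thus, at each point of $[0,1]$, one such loop has all $P_i[p]$ positive.

By compactness, there are finitely many such loops $p^j$ and a continuous partition of unity $(\chi_j)$ with $\sum_j\chi_jP_i[p^j]>0$ on $[0,1]$ for every $i$. Approximate the $\chi_j$ uniformly by polynomials $\tilde\chi_j$, closely enough to preserve these inequalities. The loop $\sum_j\tilde\chi_jp^j$ has the required property. □

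### C. Proof of Lemma 3

It suffices to treat one edge, up to a time shift. Taking a convex combination with the constant trajectory $v$ decreases $\alpha$ and preserves the bounds. We can therefore use the smallest $\alpha$ and the largest duration over all edges.

**Case 1: The system has finite index $k$.** Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a large integer $N$, put $\psi_t=\psi(t/N)$ and $\theta_t=\psi_t^k/2$. Since $|(\psi^k)^{(j)}|\le C\psi^{k-j}$,

$$|(\Delta^j\theta)_t|\le CN^{-j}(\psi_t+1/N)^{k-j}\qquad(1\le j\le k).$$

By Young's inequality, for every $\eta'>0$ the right side is at most $\eta'\theta_t+C_{\eta'}N^{-k}$.

Let $y'=v+Y[\theta]$, using $l=k\le k(e)$. Choose $\eta'$ small and apply (5). For large $N$,

$$|s_i(y'_t)|\le C_3N^{-k}\ \ (i\in I_e),\qquad s_i(y'_t)\ge-C_3N^{-k}\ \ (i\in I'_e),$$

and all other slacks are at least $\gamma/2$. Also, $y'_t=v$ for $t<-N$, and $y'_t=v+d/2$ for $t>2N$.

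We reduce the violation by temporarily pushing toward the origin. Let $\varphi_t$ equal $C_3N^{-k}$ on $[-N,2N]$, vanish outside $[-2N,3N]$, and be linear on the two remaining intervals. Formula (6), with $l=1$, $d_0=-v$ and $\theta=\varphi$, gives a trajectory

$$y''_t=-\varphi_tv+O(N^{-k-1}).$$

Put $y=y'+y''$. For $i\in I_e\cup I'_e$ we have $a_iv=1$, and hence

$$s_i(y_t)=s_i(y'_t)+\varphi_t+O(N^{-k-1})\ge-CN^{-k-1}.$$

The other slacks remain positive. Since $\tau^{-k-1}=\epsilon$, taking $N$ to be a large constant multiple of $\lceil\tau\rceil$ puts $y$ in $(1+\epsilon)Z$. The move lasts $O(N)$ steps, and for $i\in I_e$,

$$\sum_t|s_i(y_t)|\le CN^{1-k}\le C\epsilon\tau^2.$$

**Case 2: The index is infinite and some edge is blocked.** Apply Lemma 2(c) to

$$\theta_t=\tfrac12\min\{1,\exp(\eta(t-N))\}.$$

Then replace $\theta_t$ by zero for $t<0$. This changes each point of $v+Y[\theta]$ by at most $C\exp(-\eta N)$, and the slacks in $I_e$ remain zero. With $N=\lceil C(1+\log(1/\epsilon))\rceil$, the trajectory lies in $(1+\epsilon)Z$. It moves from $v$ to $v+d/2$ in $O(\tau)$ steps.

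**Case 3: The index is infinite and no edge is blocked.** Take $p$ and $P_i(\zeta)=\sum_jP_{ij}\zeta^j$ from Lemma 7. For an integer $N$, define

$$\theta_t=0\ \ (t<0),\qquad\theta_t=N^t/t!\ \ (0\le t\le N),\qquad\theta_t=\theta_N\ \ (t>N).$$

Then $\theta_{t-1}=\rho_t\theta_t$ for all $t$, where $\rho_t=\min\{1,\max\{0,t/N\}\}$. Consecutive values of $\rho_t$ differ by at most $1/N$. Hence, uniformly in $t$,

$$\sum_jP_{ij}\theta_{t-j}=\theta_t\sum_jP_{ij}\,\rho_t\rho_{t-1}\cdots\rho_{t-j+1}=\theta_t\big(P_i(\rho_t)+O(1/N)\big).$$

Since $P_i>0$ on $[0,1]$, we can fix $N$, depending only on the system, so that all these sums are nonnegative.

Consider the trajectory $y_t=v+\beta\sum_j\theta_{t-j}p_j$ with $\beta>0$. Its slacks in $I_e$ vanish. For $i\in I'_e$,

$$s_i(y_{t+\nu_i})=\beta\sum_jP_{ij}\theta_{t-j}\ge0.$$

For small $\beta$, all other slacks are positive, so $y$ lies in $Z$. After a bounded number of steps, it equals $v+\beta\theta_Np(1)$. Finally, $p(1)\in\mathcal L_e\cap\ker D=\mathbb Rd$, and $P_i(1)>0$ shows that $p(1)$ is a positive multiple of $d$. □

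### D. Proof of Lemma 5

Index the block by $t=0,\dots,\ell-1$, and put $y=z^+-z^-$. This is a bounded trajectory with $Ey_0=0$ and

$$\sum_t\sum_{i\in I_e}|a_iy_t|\le\Phi,\qquad\text{where }\Phi=\Phi^++\Phi^-.\tag{10}$$

(a) There is no chain of length $k+1$. So $(Ed,0,\dots,0)$ is outside the range of the linear map

$$(d_1,\dots,d_k)\in\mathcal L_e^k\ \longmapsto\ (Dd_1,\ Dd_2-Ed_1,\ \dots,\ Dd_k-Ed_{k-1}).$$

Choose row vectors $(\kappa_1,\dots,\kappa_k)$ that annihilate this range and satisfy $\kappa_1Ed=1$. With $\kappa_{k+1}=0$, each $\kappa_jD-\kappa_{j+1}E$ vanishes on $\mathcal L_e$. It is therefore a linear combination of the $a_i$, $i\in I_e$. Hence

$$\kappa_jEy_{t+1}-\kappa_jEy_t=\kappa_jDy_t=\kappa_{j+1}Ey_t+O\Big(\sum_{i\in I_e}|a_iy_t|\Big).$$

Using $Ey_0=0$ and (10), downward induction on $j$ gives $\max_t|\kappa_jEy_t|\le C\ell^{k-j}\Phi$. Take $f=\kappa_1E$ and sum over $t$.

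(b) Let $\bar f=-\sum_iw_ia_i$ be the linear part of $f$. The columns of $K$ are loops, so $\bar fK(\zeta_0)=0$. Thus $\bar fK(\zeta)=(\zeta-\zeta_0)\kappa(\zeta)$ for a polynomial row vector $\kappa$.

Put $y(\zeta)=\sum_{t<\ell}y_t\zeta^t$ and $\xi=\kappa y$. The coefficients $\xi_t$ are bounded by a system constant. By (9),

$$\bar fy=(\zeta-\zeta_0)\xi+(\bar f\Psi)(\Pi y).\tag{11}$$

Expand the fixed rational vector $\bar f\Psi$ in a Laurent series at zero. Its pole has some finite order $\nu\ge0$, and its coefficients grow at most exponentially. If $\ell\le\nu$, then $S^+\le C$ and we are done. Otherwise let $t_1=\ell-1-\nu$.

The dynamics give $(E-\zeta F)y(\zeta)=-Fy_{\ell-1}\zeta^\ell$. So, in degrees below $\ell$, the only nonzero entries of $\Pi y$ are the numbers $a_iy_t$ in (10). Comparing coefficients in (11), with $\xi_{-1}=0$, gives

$$|\bar fy_t-(\xi_{t-1}-\zeta_0\xi_t)|\le C^\ell\Phi\qquad(0\le t\le t_1).$$

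Multiply by $\zeta_0^t$ and sum. The terms involving $\xi$ telescope to $-\zeta_0^{t_1+1}\xi_{t_1}$. Since $f\ge0$ on $Z$,

$$\zeta_0^{t_1}\sum_{t\le t_1}f(z_t^+)\le\sum_{t\le t_1}\zeta_0^tf(z_t^+)\le S^-+C\zeta_0^{t_1}+C^\ell\Phi.$$

Divide by $\zeta_0^{t_1}$. The last $\nu$ terms of $S^+$ add at most a constant, so the claim holds for a large enough $\Lambda$. □

### E. Proof of Lemma 6

The claim is immediate if $n=0$. Otherwise, by controllability and Assumption 1, there is $\beta\in(0,1)$ such that every state $\beta Ez$, $z\in Z$, can be reached from zero in $n$ steps inside $Z$.

For $j=0,1,\dots$, put $\eta_j=(1-\beta)^j$. On steps $jn+1,\dots,(j+1)n$, play

$$z_t=(1-\eta_j)y_t+\eta_jy'_t,$$

where $y'$ steers zero to $\beta Ey_{(j+1)n+1}$ inside $Z$. This piece starts at the state $(1-\eta_j)Ey_{jn+1}$ and ends at $(1-\eta_{j+1})Ey_{(j+1)n+1}$. The pieces therefore form a trajectory in $Z$ with $x_1=0$. Finally, $\sum_t\|z_t-y_t\|\le C\sum_j\eta_j\le C$. □

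### F. Unknown variation

Run FRL with the guess $\hat V=1$ and $\epsilon=\hat V/T$. Whenever the observed variation exceeds $\hat V$, finish the current block, replace $\hat V$ by $\min\{2\hat V,T\}$, and reset $L=1$.

Before resuming, move from $q/(1+\epsilon_{\rm old})$ to $q/(1+\epsilon_{\rm new})$. The segment between these steady states has length $O(\epsilon_{\rm old})$, and all its slacks are at least $\epsilon_{\rm old}/2$. Formula (6), with $l=1$ and a sufficiently long linear ramp, traverses it inside $Z$ in a constant number of steps.

Write $\tau(\hat V)$ for (1) evaluated at $\hat V$. In the phase with guess $\hat V$, Step 4 of Section IV-C applies to all blocks except the last, and the last block has total gap $O(\tau(\hat V))$. The phase therefore contributes $O(\hat V\tau(\hat V))$ to $\sum_t\Gamma_t(z_t)$. The guesses double, apart from a possible final cap, and never exceed $2V$. In each case of (1), the contributions sum to $O(V\tau(V))$. Lemma 1 then gives the bound of Theorem 1. □
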